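# Exact Internal Controllability across Imperfect Interfaces without Controls in the Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wave equation in a smooth bounded domain cut by a smooth closed interface, on which the conormal derivative is continuous and proportional to the jump of the solution. The control acts only near a suitable part of the external boundary. Assume that the coefficients are smooth across the interface and that their metric admits a strictly convex function. We prove exact controllability with a finite loss of derivatives, whatever the shape of the interface and the number of its components. The control time depends neither on the interface nor on its stiffness, which is smooth and positive. Controllability persists when the speed jumps by constant factors, provided that the convex function increases strictly towards the slower side. Every interface separating a component from the control costs at least one derivative. For $d$ nested strictly convex interfaces between homogeneous isotropic materials, with control near the whole boundary, the loss in large time is exactly $d$ if the speed does not decrease inwards, and it is infinite otherwise.

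## 1. Introduction

We consider a bounded domain $\Omega\subset\mathbb R^n$, $n\ge2$, divided into several components by a closed hypersurface $\Gamma$ which does not touch $\partial\Omega$. A wave equation holds in each component and the solution vanishes on $\partial\Omega$. The flux through $\Gamma$ is continuous and equals $h$ times the jump of the solution. This is the usual model of a composite whose parts are joined by a thin adhesive of stiffness $h$.

Monsurrò, Nandakumaran and Perugia [15] proved exact controllability for one star-shaped inclusion, in a time which grows when $\inf h$ becomes small. They use two controls: one near a part of $\partial\Omega$, and one *inside the inclusion*, along the whole interface. An inclusion is normally out of reach, so one would like to dispense with the second control.

This cannot be done in the energy space. A wave of frequency $\lambda$ which meets $\Gamma$ transversally is almost entirely reflected, and only an amplitude of order $1/\lambda$ gets through. The weak transmitted waves may then be trapped between the inclusions, or cancel each other. We show that all this costs only finitely many derivatives. For smooth $\partial\Omega$, $\Gamma$ and $h>0$, our results are the following.

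* For the Laplacian, a control near the classical set $\{x\in\partial\Omega:(x-x^0)\cdot n_{\partial\Omega}>0\}$ gives exact controllability with finite loss in every time $T>2\max_{\overline\Omega}|x-x^0|$. This is the time found by Lions [13] when there is no interface. **No geometric condition is imposed on $\Gamma$.** Theorem 4.1 also covers smooth metrics with a strictly convex function, and jumps of the speed which satisfy a monotonicity condition.
* The loss is at least the number of interfaces to be crossed. It admits no bound independent of the shape, even for a single inclusion diffeomorphic to a ball (Theorem 5.2).
* For nested strictly convex layers with constant speeds, controlled near all of $\partial\Omega$, we give a necessary and sufficient condition for finite loss, and the exact loss in large time (Theorem 5.3).

We require more smoothness than [15], where $\Gamma$ is Lipschitz. For a general interface our proof does not give the value of the loss.

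The controls are constructed by the Hilbert Uniqueness Method (HUM) from an observability inequality. If that inequality fails for every loss, some high frequency solutions are smaller in the control region than every power of the wavelength. We maximize a convex weight on the set where these solutions are not so small, and we rule out every position of the maximum. The delicate case is a wave gliding along the inside of a convex part of $\Gamma$. We prove that such a wave must radiate along the tangent rays, with a polynomial lower bound.

The paper is organized as follows. Section 2 contains the setting and the assumptions. In Section 3 we prove the observability inequality, the radiation estimate being Lemma 3.4. In Section 4 we apply HUM, and we deduce a resolvent bound in $\mathbb R^n$. Section 5 deals with the size of the loss.

For perfectly bonded materials, controllability from outside goes back to Lions [13, Chapter 6] and Lagnese [11], under star-shapedness and monotonicity assumptions. It was recently extended to rough coefficients in [5]. Gagnon [6] treats convex inclusions microlocally, in the spirit of [1], and uses the fact that two of the four rays at an interface determine the other two. A boundary control problem with an imperfect interface is studied by multipliers in [16]. In one dimension, a shift of one derivative across a point mass was found by Hansen and Zuazua [8]. In scattering theory the imperfect interface is known as the $\delta'$ interaction. Galkowski [7] obtained polynomial resonance free regions for it when $\Gamma$ is strictly convex, by means of the Melrose–Taylor parametrix. We know of no earlier polynomial estimate for an arbitrary shape.

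Several of our tools are borrowed. Convex functions are used for observability in [21], and the reduction to dyadic frequencies follows [12, 3]. Lemma 3.2 adapts the commutator arguments of Melrose and Sjöstrand [14], Ivrii [10] and Vasy [20]. The obstruction caused by a slow convex inclusion is the one found by Popov and Vodev [17] for perfect interfaces.

## 2. Statement of the problem

Let $\Omega\subset\mathbb R^n$ be bounded, open and connected, with $C^\infty$ boundary. Let $\Gamma\subset\Omega$ be a compact $C^\infty$ hypersurface without boundary, not necessarily connected, and let $\Omega_0,\Omega_1,\dots$ be the components of $\Omega\setminus\Gamma$. We assume that
$$A=c^2A_0,\qquad h\in C^\infty(\Gamma),\qquad h>0,$$
where $A_0\in C^\infty(\overline\Omega)$ is a symmetric positive definite matrix and $c$ equals a constant $c_j>0$ in $\Omega_j$. Thus $c\equiv1$ corresponds to a general matrix which is smooth across $\Gamma$.

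We label the two sides of $\Gamma$ by $\pm$, with outward unit normals $n_\pm$. Given a nonempty open set $\omega\subset\Omega$, we consider
$$
\begin{cases}
u''-\operatorname{div}(A\nabla u)=\zeta\chi_\omega&\text{in }(\Omega\setminus\Gamma)\times(0,T),\\
A\nabla u_+\cdot n_+=-A\nabla u_-\cdot n_-=-h(u_+-u_-)&\text{on }\Gamma\times(0,T),\\
u=0&\text{on }\partial\Omega\times(0,T),\\
u(0)=U^0,\quad u'(0)=U^1.
\end{cases}\tag{2.1}
$$
Let $H_\Gamma=\{v\in H^1(\Omega\setminus\Gamma):v=0\text{ on }\partial\Omega\}$. The form
$$\int_{\Omega\setminus\Gamma}A\nabla v\cdot\nabla\bar v\,dx+\int_\Gamma h|v_+-v_-|^2\,dS,\qquad v\in H_\Gamma,$$
defines a positive self-adjoint operator $\mathcal L$ in $L^2(\Omega)$ with compact inverse. We denote by $\mathcal H^s$, $s\in\mathbb R$, the Hilbert scale with norms $\|\mathcal L^{s/2}v\|_{L^2}$. In particular $\mathcal H^1=H_\Gamma$ and $\mathcal H^{-1}=(H_\Gamma)'$. Solutions of (2.1) are defined in this scale by Duhamel's formula.

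**Definition 2.1.** System (2.1) is *exactly controllable at time $T$ with loss $N\ge0$* if any state in $\mathcal H^{N+1}\times\mathcal H^N$ can be driven to any other by a control $\zeta\in L^2(\omega\times(0,T))$.

Let $g=A_0^{-1}$, regarded as a Riemannian metric. Our geometric assumptions are the following.

**(H1)** There is $\varphi\in C^\infty(\overline\Omega)$ with $\operatorname{Hess}_g\varphi\ge2g$.

**(H2)** $\omega=\Omega\cap O$, where $O\subset\mathbb R^n$ is an open set containing $\{x\in\partial\Omega:A_0\nabla\varphi\cdot n_{\partial\Omega}>0\}$.

**(H3)** At the points of $\Gamma$ where $c$ jumps, the derivative of $\varphi$ along the $g$-unit normal pointing into the side with smaller $c$ is at least $\ell_0>0$.

If $c$ has no jumps, (H3) is void and we put $\ell_0=\infty$. With $\operatorname{osc}\varphi=\max\varphi-\min\varphi$, we set
$$T_0=\frac1{\min c}\,\max\Big(2\sqrt{\operatorname{osc}\varphi},\ \frac{8\operatorname{osc}\varphi}{\ell_0}\Big).\tag{2.2}$$

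**Remark 2.2.** For constant $A_0$ one can take $\varphi=A_0^{-1}(x-x^0)\cdot(x-x^0)$, with any $x^0\in\mathbb R^n$. The boundary set in (H2) is then the set $\partial\Omega(x^0)$ of [15]. For a single inclusion and $x^0$ inside it, (H3) holds if the inclusion is faster than its surroundings and strictly star-shaped about $x^0$.

## 3. The observability inequality

Let $z$ solve (2.1) with $\zeta=0$ and data $(z^0,z^1)$. The quantities
$$|||z|||_s^2=\|z^0\|_{\mathcal H^s}^2+\|z^1\|_{\mathcal H^{s-1}}^2$$
are conserved in time. We want to prove that, for some $N$,
$$|||z|||_{-N}\le C\|z\|_{L^2(\omega\times(0,T))}.\tag{3.1}$$
We first localize in frequency. Let $V_\varepsilon$ be the spectral subspace on which $1/2\le\varepsilon\sqrt{\mathcal L}\le2$.

**Lemma 3.1.** *Suppose that, for some $T'<T$ and all small $\varepsilon$,*
$$\|f\|_{L^2(\Omega)}\le C\varepsilon^{-N}\|e^{it\sqrt{\mathcal L}}f\|_{L^2(\omega\times(0,T'))},\qquad f\in V_\varepsilon.\tag{3.2}$$
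*Then (3.1) holds.*

*Proof.* By translation and conjugation, (3.2) holds on an interval $I\Subset(0,T)$ and for both signs of the frequency. Take $\theta\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\theta^2(2^{-j}\lambda)=1$ for $\lambda>0$, and $\chi\in C_c^\infty(0,T)$ equal to $1$ near $\overline I$. The kernel of $\theta(\pm2^{-j}D_t)$ and its derivatives decay rapidly off the diagonal. Hence, for $j\ge0$,
$$\|\theta(\pm2^{-j}D_t)z\|_{L^2(\omega\times I)}\le\|\theta(\pm2^{-j}D_t)(\chi z)\|_{L^2(\omega\times\mathbb R)}+C2^{-j}|||z|||_{-N-1}.$$
We apply (3.2) for large $j$ and sum the squares. This gives
$$|||z|||_{-N}\le C\|z\|_{L^2(\omega\times(0,T))}+C|||z|||_{-N-1}\tag{3.3}$$
whenever the right-hand side is finite.

We remove the last term as in [1]. Consider the solutions with $|||z|||_{-N}<\infty$ which vanish in $\omega\times(0,T)$. By (3.3) they form a finite dimensional space, invariant under $\partial_t$. If this space is not trivial, some eigenfunction of $\mathcal L$ vanishes in $\omega$. By unique continuation it vanishes in one component $\Omega_j$. Since $h>0$, its Cauchy data vanish on the other side of each adjacent interface, so it vanishes in the adjacent components. Continuing, it vanishes in $\Omega$, which is absurd. The space is therefore trivial, and (3.1) follows from (3.3) by compactness. ∎

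From now on $\varepsilon$ runs through a sequence tending to $0$, and
$$u=e^{it\sqrt{\mathcal L}}f_\varepsilon,\qquad f_\varepsilon\in V_\varepsilon,\qquad\|f_\varepsilon\|_{L^2}=1.\tag{3.4}$$
The functions $u$ and $\varepsilon\nabla_{t,x}u$ are bounded in $L^2(\Omega\setminus\Gamma)$. By elliptic regularity for the Dirichlet and Neumann problems, each derivative of $u$ is bounded on $\overline\Omega_j\times\mathbb R$ by a power of $1/\varepsilon$.

Given $\sigma=\sigma(\varepsilon)\ge0$, we write $\mathcal O(\sigma)$ for a quantity bounded by $C_k(\sigma+\varepsilon^k)$ for every $k$. *Negligible* means $\mathcal O(0)$. A function is $\mathcal O(\sigma)$ *at a point* of phase space if this holds in $L^2$ after applying a semiclassical cutoff equal to $1$ near that point. We use the Weyl quantization $\operatorname{Op}$ with parameter $\varepsilon$ (see [22]). By interpolation, where $u$ is negligible, so are its derivatives and traces.

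**Local form.** A point of $\Gamma$ has two sides $i=\pm$, and a point of $\partial\Omega$ has one side, labelled $+$. On each side let $y\ge0$ be the distance to the hypersurface in the metric $A^{-1}$, and use normal geodesic coordinates. Let $x'\in\mathbb R^n$ consist of $t$ and the tangential coordinates, with dual variables $(\tau,\xi)$. We write $\rho=(x',\tau,\xi)$, and $\eta$ is dual to $y$.

Let $v_i$ be $u$ multiplied by the square root of the density of Lebesgue measure in these coordinates. Then
$$P_iv_i=0,\qquad P_i=-\varepsilon^2\partial_y^2-R_i(y).$$
Here $R_i$ is a symmetric tangential operator. Its principal symbol $r_i(y,\rho)$ equals $\tau^2-c_i^2|\xi|_g^2$ at $y=0$. On $\partial\Omega$ we have $v_+(0)=0$. On $\Gamma$, with $v=(v_+,v_-)$, the interface conditions become
$$\partial_yv(0)=Kv(0),\qquad K(x')\text{ real symmetric},\qquad K_{+-}\ne0.\tag{3.5}$$
The *Cauchy data* of side $i$ are $v_i(0)$ and $\varepsilon\partial_yv_i(0)$.

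Let $F_i$ be the closed set of points $(y,\rho)$ at which $v_i$ is not negligible, the cutoffs being tangential operators $\operatorname{Op}(b(y,\rho))$. By (3.4) only $\tau\in[1/2,2]$ matters. Large $|\xi|$ are then elliptic on every side and contribute negligibly, by Gårding's inequality in the variational formulation. So if $u$ is not negligible near a point, some $F_i$ contains a point above it.

We use three classical facts: interior propagation, and the factorization of $P_i$ where $r_i\neq0$ (see [19], [9, Chapters 23–24], [22, Chapter 12]). A *ray* is a null bicharacteristic of $p=\eta^2-r_i$.

**(F1)** In the interior, $u$ is negligible where $p\ne0$, and the property $u=\mathcal O(\sigma)$ propagates along rays.

**(F2)** If $r_i(0,\rho)<0$, there is an elliptic tangential operator $\Lambda$ such that $(\varepsilon\partial_y-\Lambda)v_i(0)$ is negligible at $\rho$. If $r_i(0,\rho)>0$, two half-rays in $y>0$, called *legs*, end at $\eta=\pm\sqrt{r_i}$. There are operators $\Lambda^\pm$, with principal symbols $\pm \mathrm i\sqrt{r_i}$, such that $v_i=\mathcal O(\sigma)$ on the leg $\pm$ if and only if $(\varepsilon\partial_y-\Lambda^\mp)v_i(0)=\mathcal O(\sigma)$ at $\rho$.

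**(F3)** Suppose that the Cauchy data of side $i$ are negligible at $\rho$ and that $(0,\rho)\in F_i$. Then an open arc of a ray through a point above $(0,\rho)$ stays in $y\ge0$ and projects into $F_i$. This is (F1) applied to the extension of $v_i$ by zero.

A leg is *regular* if $u$ is negligible on it. A side is *passive* at $\rho$ if $r_i(0,\rho)<0$, or if $r_i(0,\rho)>0$ and one of its legs is regular. On a passive side $\varepsilon\partial_yv_i(0)=\Lambda_iv_i(0)$ near $\rho$, up to a negligible term, with $\Lambda_i$ elliptic. The boundary conditions now have the following consequences at $\rho$.

**(a)** If the Cauchy data of one side of $\Gamma$ are $\mathcal O(\sigma)$, those of the other side are $\mathcal O(\sigma/\varepsilon)$, because $K_{+-}\ne0$.

**(b)** If every side is passive, the Cauchy data are negligible. On $\Gamma$ this holds because $\operatorname{diag}(\Lambda_+,\Lambda_-)-\varepsilon K$ is elliptic.

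**(c)** If side $i$ of $\Gamma$ is passive and $j$ is the other side, then $v_i(0)=\varepsilon Sv_j(0)$ with $S$ pseudodifferential and bounded. Hence $\partial_yv_j(0)=(K_{jj}+\varepsilon K_{ji}S)v_j(0)$. Both equalities hold up to negligible terms.

We call *closed system at $\rho$* any of the following:

* type I: the single side at $\partial\Omega$;
* type II: both sides of $\Gamma$, when $c_+=c_-$;
* type III: one side of $\Gamma$, when the other is passive at $\rho$.

In type II we place side $-$ in $y<0$. Then $R(y)$ is smooth across $y=0$, and we put $F=F_+\cup F_-$. In the other types $v$, $R$ and $F$ refer to the single side. For a tangential operator $B$ supported near $(0,\rho)$, Green's formula gives
$$\langle\varepsilon\partial_yv,\varepsilon\partial_yBv\rangle-\langle Rv,Bv\rangle+\varepsilon^2\langle Kv(0),Bv(0)\rangle=\mathcal O(0).\tag{3.6}$$
Derivatives are taken on each side separately. The last term is absent in type I. In type III, $K$ is the operator in (c), which is symmetric up to $O(\varepsilon)$.

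The next lemma holds regardless of the order of contact between rays and $\Gamma$. We write $H_r$ and $\{\,,\}$ for the Hamilton field and the Poisson bracket in the variables $\rho$.

**Lemma 3.2.** *Consider a closed system at $\rho_0$. Near $(0,\rho_0)$ we have $r\ge0$ on $F$, and through each point of $F$ passes a Lipschitz curve $(y(s),\rho(s))\in F$, $|s|<s_0$, with*
$$|\dot y|\le2\sqrt r,\qquad\dot\rho=-H_r\qquad\text{a.e.}\tag{3.7}$$

*Proof.* Let $e$ be a real tangential symbol with compact support, and put $w=\operatorname{Op}(e)v$. Suppose that $v$ and $\varepsilon\partial_yv$ are $O(\varepsilon^k)$ near $\operatorname{supp}e$. The traces of $v$ are then $O(\varepsilon^{k-1/2})$ there, and (3.6) with $B=\operatorname{Op}(e)^2$ gives
$$\|\varepsilon\partial_yw\|^2=\langle Rw,w\rangle+O(\varepsilon^{2k+1}).\tag{3.8}$$
Where $r<0$, Gårding's inequality improves $k$ to $k+1/2$. By induction $r\ge0$ on $F$.

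We claim that, if $\psi(y,\rho)$ is smooth and $\psi|_F$ has a local maximum at $q\in F$, then
$$|\{r,\psi\}|\le2\sqrt r\,|\partial_y\psi|\qquad\text{at }q.\tag{3.9}$$
Suppose not. We may assume that the maximum is strict and equal to $0$. In a neighbourhood of $q$ we have
$$r\le\mu_1^2,\qquad|\partial_y\psi|\le\mu_2,\qquad|\{r,\psi\}|\ge\mu_3>2\mu_1\mu_2,$$
with positive constants $\mu_1,\mu_2,\mu_3$. Let $\chi$ be a cutoff with small support in this neighbourhood, equal to $1$ near $q$. For some $\delta_0>0$ we have $\psi<-\delta_0$ on $F\cap\operatorname{supp}\chi\cap\operatorname{supp}(1-\chi)$. For $0<\delta<\delta_0$ put
$$b=\chi^2\exp\Big(\frac{-2}{\psi+\delta}\Big),\qquad e_\delta=\frac{\sqrt2\,\chi}{\psi+\delta}\exp\Big(\frac{-1}{\psi+\delta}\Big),$$
both extended by $0$ where $\psi+\delta\le0$. Then $db=e_\delta^2\,d\psi$ near $F$.

Assume the bound $O(\varepsilon^k)$ near $\operatorname{supp}e_\delta$ for all $\delta<\delta_0$. This is true for $k=0$. Take the imaginary part of (3.6) with $B=\operatorname{Op}(b)$, and divide by $\varepsilon$. Since $BK-K^*B=O(\varepsilon)$, the boundary term contributes $O(\varepsilon^{2k+1})$. With $w=\operatorname{Op}(e_\delta)v$ we get
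$$|\langle\operatorname{Op}(\{r,\psi\})w,w\rangle|\le2|\langle\varepsilon\partial_yw,\operatorname{Op}(\partial_y\psi)w\rangle|+O(\varepsilon^{2k+1}).$$
By Gårding's inequality, (3.8) and $\mu_3>2\mu_1\mu_2$, both $w$ and $\varepsilon\partial_yw$ are $O(\varepsilon^{k+1/2})$. If $\delta'<\delta$, each point of $\operatorname{supp}e_{\delta'}$ either satisfies $e_\delta\ne0$ or lies outside $F$. So the assumption holds with $k+1/2$. By induction $q\notin F$, and this contradiction proves (3.9).

Let $\mathcal V(q)$ be the set of velocities allowed by (3.7), with $r$ replaced by $\max(r,0)$ under the root. It is nonempty, compact, convex and continuous in $q$. We use the invariance theorem [4, Chapter 4, Theorem 2.4]: if for every proximal normal $\nu$ to a closed set $F$ at $q$ some $V\in\mathcal V(q)$ satisfies $\nu\cdot V\le0$, then from each point of $F$ starts a solution of $\dot q\in\mathcal V(q)$ which stays in $F$.

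By definition, $\nu$ is a proximal normal at $q$ if $\psi(q')=\nu\cdot(q'-q)-C|q'-q|^2$ is maximal on $F$ at $q$, for some $C$. Then (3.9) provides $V\in\mathcal V(q)$ with $\nu\cdot V=0$. We apply the theorem to $\mathcal V$ and to $-\mathcal V$, both multiplied by a cutoff. ∎

**Lemma 3.3.** *Consider a closed system at $\rho_0$, with $q_0=(0,\rho_0)\in F$ and $r(q_0)=0$. Let $\Phi(y,x')$ be smooth, with positive second derivative along rays. If $\Phi|_F$ has a local maximum at $q_0$, then*
$$\{r,\Phi\}(q_0)=0,\qquad\partial_yr(q_0)\,\partial_y\Phi(q_0)>0.$$

*Proof.* Put $\kappa=\partial_yr(q_0)$ and take the curve (3.7) through $q_0$. Along it $\dot r=\partial_yr\,\dot y$, so $|\dot r|\le2(|\kappa|+C|s|)\sqrt r$. We obtain successively
$$\sqrt r\le|\kappa s|+Cs^2,\qquad|y|\le|\kappa|s^2+C|s|^3,\qquad0\le r=\kappa y+O(s^3).$$
Hence $y(s)=\vartheta(s)\kappa s^2+O(s^3)$ with $0\le\vartheta(s)\le1$. Moreover $\rho(s)$ differs by $O(s^3)$ from the integral curve of $-H_{r(0,\cdot)}$. If $2\gamma_0$ denotes the second derivative of $\Phi(0,\cdot)$ along that integral curve, then
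$$\Phi(y(s),x'(s))=\Phi(q_0)-\{r,\Phi\}(q_0)\,s+\big(\gamma_0+\vartheta(s)\kappa\,\partial_y\Phi(q_0)\big)s^2+O(s^3).$$
Since $q_0$ is a maximum, the linear term vanishes. The ray tangent to $y=0$ at $q_0$ has the same expansion with $\vartheta=1$, so $\gamma_0+\kappa\,\partial_y\Phi(q_0)>0$. If $\kappa\,\partial_y\Phi(q_0)\le0$, the coefficient of $s^2$ is at least this positive number for every $\vartheta\in[0,1]$. This contradicts maximality. ∎

At a glancing maximum the tangency is therefore exactly of second order. We now treat such points.

**Lemma 3.4 (radiation estimate).** *Consider a closed system at $\rho_0$, with $r(0,\rho_0)=0$ and $\partial_yr(0,\rho_0)>0$. Suppose that $v=\mathcal O(\sigma)$ at the points with small $y>0$ of both halves of the ray tangent to $y=0$ at $\rho_0$. Then $v(0)=\mathcal O(\sigma/\varepsilon)$ at $\rho_0$. If $\sigma=0$, the Cauchy data are negligible at $\rho_0$.*

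*Proof.* We write $v_+$ for $v$ in $y>0$ and, in type II, $v_-(y)=v(-y)$. Norms without subscript are those of $L^2(\mathbb R^n_{x'})$.

Away from $\rho_0$ we replace the symbol of $R$ by $y\,\partial_yr(0,\rho_0)$, by means of a partition of unity in $\rho$. Thus we may assume that $R(y)$ is bounded and self-adjoint, with $0<\gamma\le\partial_yR\le C$ for small $|y|$. We set
$$s=\varepsilon^{-2/3}y,\qquad a=\varepsilon^{-2/3}R(0),\qquad Q(s)=\varepsilon^{-2/3}\big(R(y)-R(0)\big),$$
$$L=\varepsilon^{-1/20},\qquad\varsigma=\varepsilon^{-1/3}\sigma+\varepsilon^k.$$
Here $k$ is arbitrary. Constants may depend on $k$, but the neighbourhood of $\rho_0$ in which we work does not. With a dot for $\partial_s$, we have near $\rho_0$, up to negligible terms,
$$\ddot v_\pm+(a+Q(\pm s))v_\pm=0,\qquad\dot v(0)=\varepsilon^{2/3}Kv(0),$$
the boundary condition being $v(0)=0$ in type I. Also $Q(0)=0$ and $\gamma\le\dot Q\le C$.

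If $\ddot w+(a+Q(s))w=f$ and $E=\|\dot w\|^2+\langle(a+Q)w,w\rangle$, then
$$\dot E=\langle\dot Qw,w\rangle+2\operatorname{Re}\langle f,\dot w\rangle,\tag{3.10}$$
$$\tfrac12\partial_s^2\|w\|^2=2\|\dot w\|^2-E+\operatorname{Re}\langle f,w\rangle.\tag{3.11}$$
Below, $\chi$ denotes a cutoff in $\rho$ supported near $\rho_0$, and also its quantization. A tilde denotes a cutoff equal to $1$ near the support of the given one.

*Step 1: the region $s\ge L$.* We show that
$$\int_L^{2L}\big(\|\chi v_+\|^2+L^{-1}\|\chi\dot v_+\|^2\big)\,ds\le C\varsigma^2.\tag{3.12}$$
Since $\partial_yr>0$, the flow of $p$ is transversal to $\eta=0$. Solving the transport equations from this hypersurface, we obtain a symbol in all variables whose quantization commutes microlocally with $P$ up to a negligible operator. It is supported in an arbitrarily thin tube around the tangent ray, and it equals $1$ in a thinner tube. We multiply it by a cutoff in $\eta$ with small support, equal to $1$ near $0$, and call $B$ the resulting operator.

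For a suitable small $y_1>0$ and a thin enough tube, $[P,B]$ is microsupported in $y>2y_1$, and $v_+=\mathcal O(\sigma)$ on the part of the tube where $y\ge y_1$. Let $\underline v$ be the extension of $v_+$ by zero, and put $W=B\underline v$. Locally $P\underline v$ is supported in $y=0$, and the kernel of $B$ is negligible for $|y-y'|\ge\varepsilon^{2/3}$. So $PW$ is negligible for $\varepsilon^{2/3}\le y\le2y_1$.

For $y$ near $0$, the operator $\chi(I-B)$ is microsupported where $P$ is elliptic. It therefore equals $B_1P$ up to a negligible operator, with $B_1$ of order $-2$ in $\eta$. The same kernel argument shows that $\chi(v_+-W)$ is negligible for $1\le s\le3L$.

By the mean value theorem, the energy of $W$ satisfies $E(s_1)\le C\varsigma^2$ at some $s_1$ with $\varepsilon^{2/3}s_1\in[y_1,2y_1]$. Put $M(s)=\int_s^{s_1}\|W\|^2$. By (3.10), $E\le C\varsigma^2-\gamma M$, and then (3.11) gives
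$$2\|\dot W\|^2+\gamma M\le\tfrac12\partial_s^2\|W\|^2+C\varsigma^2,\qquad1\le s\le s_1.$$
Averaging against a nonnegative bump function in $(s',s'')$, we find
$$M(s'')\le C\varsigma^2+C(s''-s')^{-3}M(s').$$
We iterate this over a subdivision of $[L/4,L/2]$ into a large fixed number of equal intervals. Each step gains $L^{-3}$, and $M$ is bounded by a power of $1/\varepsilon$. Hence $M(L/2)\le C\varsigma^2$. One more average, over $(L/2,3L)$, bounds $\dot W$ and proves (3.12).

*Step 2: spectral cutoffs.* Let $\theta$ be smooth with $\theta'$ compactly supported, and let $S$ be a bounded semiclassical pseudodifferential operator in $x'$. The $m$-fold commutator of $a$ with $S$ is $O(\varepsilon^{m/3})$. The same is true with $\theta(a)$ in place of $a$, by Fourier inversion and the inequality $\|[e^{\mathrm i\lambda a},S]\|\le|\lambda|\,\|[a,S]\|$.

Choose $\theta_1$ equal to $1$ on $\operatorname{supp}\theta$ and to $0$ on $\operatorname{supp}(1-\tilde\theta)$. The operator $\theta(a)S(1-\tilde\theta(a))$ does not change when $S$ is replaced by $[\theta_1(a),S]$. Repeating this replacement shows that it is negligible.

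Put $X=\theta(a)\chi$ and $\tilde X=\tilde\theta(a)\tilde\chi$. It follows that, up to negligible operators and for $|s|\le2L$,
$$X=X\tilde X,\qquad[S,X]=O(\varepsilon^{1/3})\tilde X,\qquad[a+Q(s),X]=O(\varepsilon^{1/3}L)\tilde X.\tag{3.13}$$
The choice $\tilde\theta=1$ is allowed. We define
$$Y(\chi)=\sup_{0\le s\le2L}\|\chi v_+\|+\|\chi\dot v_+\|_{L^2(0,2L)},\qquad G(\chi)=\varepsilon^{2/3}\|\chi v_-(0)\|,$$
with $G=0$ in types I and III, and
$$Z=\varsigma+\varepsilon^{1/6}L\,\big(Y(\tilde\chi)+G(\tilde\chi)\big).$$

*Step 3: the layer on side $+$.* Let $w=Xv_+$. By (3.13), its right-hand side $f$ satisfies
$$\int_0^{2L}\|f\|\,(\|w\|+\|\dot w\|)\,ds\le CZ^2.$$
Averaging (3.11) over $(L,2L)$ and using (3.12), we find a point of that interval where $E\le CZ^2$. By (3.10), the positivity of $\dot Q$, and (3.12), it follows that
$$E(s)\le CZ^2,\qquad0\le s\le2L.\tag{3.14}$$

Now take $\theta=1$, and integrate (3.11) against a cutoff equal to $1$ on $[0,L]$ and to $0$ near $2L$. Together with (3.12) and (3.14), this gives
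$$\int_0^{2L}\|\dot w\|^2\,ds\le CLZ^2+|\langle\dot w(0),w(0)\rangle|.$$
Also $\sup\|w\|^2\le C\varsigma^2+CL\int_0^{2L}\|\dot w\|^2$, by (3.12). The boundary term vanishes in type I. In the other types the boundary condition gives $\|\dot w(0)\|\le C(G(\chi)+Z)$, while $\|w(0)\|\le Y(\chi)$. In all cases,
$$Y(\chi)\le CL\,\big(Z+G(\chi)\big).\tag{3.15}$$

*Step 4: the trace on side $-$, in type II.* We show that
$$G(\chi)\le CZ.\tag{3.16}$$
Let $2a_0>0$ be the first Neumann eigenvalue of $-\partial_s^2+\gamma s$ on $(0,\infty)$. Choose $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[a_0/2,\infty)$. We estimate the part $\theta(a)$ from side $+$, and the part $1-\theta(a)$ from side $-$.

For $w=\theta(a)\chi v_+$ we have $\langle aw,w\rangle\ge0$. So (3.14) at $s=0$ gives $\|\dot w(0)\|\le CZ$. The interface condition reads
$$\varepsilon^{2/3}v_-(0)=K_{+-}^{-1}\big(\dot v_+(0)-\varepsilon^{2/3}K_{++}v_+(0)\big).$$
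With (3.13) it yields $\varepsilon^{2/3}\|\theta(a)\chi v_-(0)\|\le CZ$.

Next let $w=\psi(s/L)\theta_1(a)\chi_1v_-$. Here $\operatorname{supp}\theta_1\subset(-\infty,a_0)$, the function $\psi\in C_c^\infty([0,2))$ equals $1$ near $0$, and $\tilde\chi=1$ near $\operatorname{supp}\chi_1$. Since $Q(-s)\le-\gamma s$, the choice of $a_0$ gives
$$\int_0^\infty\big(\|\dot w\|^2-\langle(a+Q(-s))w,w\rangle\big)ds\ge\int_0^\infty\big(\|\dot w\|^2+(\gamma s-a_0)\|w\|^2\big)ds\ge C^{-1}\|w\|_{H^1(0,\infty)}^2.$$
We multiply the equation for $w$ by $w$ and integrate by parts. The commutators are estimated by (3.13), noting that $\varepsilon^{1/3}L\le L^{-1}$, and $\dot w(0)$ by the interface condition. If $\tilde w$ is defined like $w$ with three slightly larger cutoffs, we obtain
$$\|w\|_{H^1}\le CL^{-1}\|\tilde w\|_{H^1}+C\big(Y(\tilde\chi)+G(\tilde\chi)+\varsigma\big).$$
Finitely many iterations make the first term smaller than $\varsigma$. Taking $\theta_1=1-\theta$, $\chi_1=\chi$ and the trace at $s=0$, we get $\varepsilon^{2/3}\|(1-\theta(a))\chi v_-(0)\|\le CZ$. This proves (3.16).

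*Conclusion.* Since $\varepsilon^{1/6}L^2=\varepsilon^{1/15}$, inequalities (3.15) and (3.16) give
$$Y(\chi)+G(\chi)\le CL\varsigma+C\varepsilon^{1/15}\big(Y(\tilde\chi)+G(\tilde\chi)\big).$$
By iteration with nested cutoffs, $Y+G\le CL\varsigma$. Hence $Z\le C\varsigma$, and (3.16) improves the bound on $G$ to $G(\chi)\le C\varsigma$. Thus $\|\chi v(0)\|\le C\varepsilon^{-2/3}\varsigma$, which is the first assertion. If $\sigma=0$, then $Y$ and $G$ are negligible. The normal derivatives at $y=0$ are then negligible too, by interpolation and (3.5). ∎

We can now exclude every position of the maximum.

**Lemma 3.5.** *Assume (H1)–(H3) and $T>T_0$. No sequence (3.4) is negligible in $L^2(\omega\times(-T/2,T/2))$.*

*Proof.* Suppose the contrary. Take $T_1\in(T_0,T)$ and put
$$\Phi=\varphi(x)-\beta t^2,\qquad\beta=\frac{4\operatorname{osc}\varphi}{T_1^2}<(\min c)^2.$$
Along a ray parametrized by $t$ we have $\Phi''\ge2c^2-2\beta>0$.

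Let $\Sigma\subset\overline\Omega\times\mathbb R$ be the closed set of points near which $u$ is not negligible. It meets $\{t=0\}$, because $\|u(t)\|_{L^2}=1$ for all $t$. So $\Phi|_\Sigma$ attains its maximum at a point $(x_*,t_*)$ with $\beta t_*^2\le\operatorname{osc}\varphi$, that is, $|t_*|\le T_1/2$. By (2.2),
$$|\partial_t\Phi(x_*,t_*)|\le\beta T_1\le\tfrac12\,\ell_0\min c.\tag{3.17}$$

By (F1) and the convexity of $\Phi$ along rays, $x_*\in\Gamma\cup\partial\Omega$. Choose $\rho$ above $(x_*,t_*)$ with $(0,\rho)\in F_i$ for some side $i$. By (F3) and convexity, the Cauchy data of this side are not negligible at $\rho$. By (a), the same holds for every side. Consequently:

* $(0,\rho)\in F_i$ for every side;
* no side has two regular legs, by (F2);
* not all sides are passive, by (b).

Let $\ell$ be the derivative of $\varphi$ at $x_*$ along the $g$-unit normal pointing into side $+$. On $\partial\Omega$ we have $\ell\ge0$, by (H2). On $\Gamma$ we label the sides so that $\ell\ge0$. If $c$ jumps, (H3) then gives $c_+<c_-$ and $\ell\ge\ell_0$. At $(0,\rho)$,
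$$\frac{r_+}{c_+^2}-\frac{r_-}{c_-^2}=\tau^2\delta,\qquad\delta=c_+^{-2}-c_-^{-2}\ge0.$$

*Case 1: $r_+<0$.* Every side is passive, a contradiction.

*Case 2: $r_+=0$.* Side $+$ belongs to a closed system, because side $-$ is passive when $c$ jumps. Lemma 3.3 and $\ell\ge0$ give $\partial_yr_+>0$ and $\{r_+,\Phi\}=0$. Along the tangent ray, $\Phi$ therefore has a strict local minimum at the point of tangency. So $u$ is negligible on both halves of that ray. By Lemma 3.4 the Cauchy data are negligible, a contradiction.

*Case 3: $r_+>0$.* For a side with $r_i\ge0$ put
$$\nu_i=\frac{\sqrt{r_i}}{c_i},\qquad\alpha_i=\frac{\{r_i,\Phi\}}{2c_i^2}=\frac{\tau\,\partial_t\Phi}{c_i^2}-\langle\xi,d\varphi\rangle_g.$$
Orient the legs away from $y=0$. The initial slopes of $\Phi$ along the legs of side $+$ are positive multiples of $\nu_+\ell\pm\alpha_+$. If $r_->0$, those on side $-$ are positive multiples of $-\nu_-\ell\pm\alpha_-$. A leg with nonnegative slope is regular, since $\Phi$ exceeds its maximum on $\Sigma$ there.

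Hence side $+$ has a regular leg and is passive. Its other leg is not regular, so $|\alpha_+|>\nu_+\ell$. Since not all sides are passive, $x_*\in\Gamma$ and side $-$ is not passive. In particular $r_-\ge0$. From $\nu_\pm\le\tau/c_+$ and (3.17) we get
$$(\nu_+-\nu_-)\,\ell\ge\tfrac12c_+\tau\delta\,\ell\ge\tau\delta\,|\partial_t\Phi|=|\alpha_+-\alpha_-|,$$
all terms being zero when $c$ does not jump. Therefore $|\alpha_-|>\nu_-\ell$.

If $r_->0$, one leg of side $-$ has positive slope, so this side is passive, a contradiction. If $r_-=0$, side $-$ is a closed system of type III, and $\alpha_-\ne0$ contradicts Lemma 3.3. ∎

**Lemma 3.6 (observability inequality).** *Assume (H1)–(H3) and $T>T_0$. Then (3.1) holds for some integer $N$.*

*Proof.* Fix $T'\in(T_0,T)$. If (3.2) fails for every $N$, there are $\varepsilon_j<1/j$ and normalized $f_j\in V_{\varepsilon_j}$ with
$$\|e^{it\sqrt{\mathcal L}}f_j\|_{L^2(\omega\times(0,T'))}\le\varepsilon_j^{\,j}.$$
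After a translation in time this contradicts Lemma 3.5. So Lemma 3.1 applies. ∎

## 4. HUM and the internal exact controllability result

**Theorem 4.1.** *In the setting of Section 2, assume (H1)–(H3) and let $T>T_0$. There is an integer $N$ such that:*

1. *system (2.1) is exactly controllable at time $T$ with loss $N$;*
2. *any state in $L^2(\Omega)\times(H_\Gamma)'$ can be driven to any other by a control $\partial_t^{N+1}\zeta$, where $\zeta\in L^2(\omega\times(0,T))$ has compact support in time.*

*If $c\equiv1$, this holds for every smooth closed interface $\Gamma$, every smooth $h>0$ and every $T>2\sqrt{\operatorname{osc}\varphi}$.*

*Proof.* By linearity and reversibility it suffices to reach zero from real data. Multiplying (2.1) by a free solution $z$, we see that $u(T)=u'(T)=0$ if and only if
$$\int_0^T\!\!\int_\omega\zeta z\,dx\,dt=\langle U^0,z^1\rangle-\langle U^1,z^0\rangle\qquad\text{for all }z.\tag{4.1}$$
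Let $(U^0,U^1)\in\mathcal H^{N+1}\times\mathcal H^N$. By (3.1), the right-hand side is a bounded linear form on the closure in $L^2(\omega\times(0,T))$ of the restrictions of free solutions. Its Riesz representative is the HUM control. This proves 1.

For 2, take $I\Subset(0,T)$ of length greater than $T_0$, and increase $N$ so that (3.1) holds on $I$. Applied to $\partial_t^{N+1}z$, it reads
$$|||z|||_1\le C\|\partial_t^{N+1}z\|_{L^2(\omega\times I)}.$$
The same construction then applies to data in $\mathcal H^0\times\mathcal H^{-1}$. ∎

Conversely, by (4.1) and the uniform boundedness principle, exact controllability with loss $N$ implies (3.1).

The state space in part 2 is that of [15]. Thus, for smooth data and $c\equiv1$, a control which is rougher in time removes the control in the inclusion, the star-shapedness, and the dependence of the time on $h$.

Inequality (3.1) also shows that a $\delta'$ interaction on a smooth closed hypersurface traps waves at most polynomially.

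**Corollary 4.2.** *Let $A=I$, let $\Gamma\subset B_R\subset\mathbb R^n$ be any smooth closed hypersurface, and let $h>0$ be smooth. There are $C$, $M$, $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$, $f\in L^2$ is supported in $B_R$, and $u$ is an outgoing solution of $-\Delta u-\lambda^2u=f$ in $\mathbb R^n\setminus\Gamma$ with the interface conditions of (2.1), then*
$$\|u\|_{L^2(B_R)}\le C\lambda^M\|f\|_{L^2}.$$

*Proof.* By [2, Proposition 2.2], there are $R_2>R_1>R$ such that, for large $\lambda$, outgoing solutions satisfy
$$\int_{|x|=R_2}(|u|^2+|\nabla u|^2)\le C\lambda\Big|\operatorname{Im}\int_{|x|=R_2}\bar u\,\partial_ru\Big|+Ce^{-\lambda/C}\int_{|x|=R_1}(|u|^2+|\nabla u|^2).$$
Let $\Omega=B_{R_2+3}$ and $\omega=\Omega\setminus\overline B_{R_2+1}$. Put $w=\chi u$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ on $B_{R_2+2}$.

By Green's formula the imaginary part above is at most $\|f\|\,\|w\|$ in modulus. By interior regularity the last integral is at most $C\lambda^4\|w\|^2$. The representation of $u$ by its Cauchy data on $|x|=R_2$ then gives, for some $M_1$,
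$$\|u\|_{H^1(\omega)}\le C\lambda^{M_1}\big(\|f\|^{1/2}\|w\|^{1/2}+e^{-\lambda/C}\|w\|\big).$$

We apply (3.1) to the free solution with data $(w,i\lambda w)$, and compare it with $e^{i\lambda t}w$ by Duhamel's formula. This gives
$$\|w\|_{\mathcal H^{-N}}\le C\big(\|w\|_{L^2(\omega)}+\|(\mathcal L-\lambda^2)w\|\big).$$
By the spectral theorem, $\|w\|\le(2\lambda)^N\|w\|_{\mathcal H^{-N}}+\|(\mathcal L-\lambda^2)w\|$. Hence
$$\|w\|\le C\lambda^N\big(\|f\|+\|u\|_{H^1(\omega)}\big).$$
We insert the previous bound and absorb the terms containing $\|w\|$. ∎

## 5. The number of derivatives lost

In this section we assume $\overline\omega\cap\Gamma=\emptyset$. When a ray meets $\Gamma$ it produces a reflected ray. If $r>0$ on the other side, it also produces a refracted ray with the same $\rho$. At $\partial\Omega$ it is only reflected. We call *descendants* of a ray all the broken rays obtained in this way.

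A ray starting from $\Omega\setminus\Gamma$ at $t=0$ is *admissible* if, for every $k$ and on every bounded time interval, its descendants with at most $k$ refractions consist of finitely many segments and meet $\Gamma\cup\partial\Omega$ only where $r_i\ne0$ on every side.

**Lemma 5.1.** *Let $m\ge1$. Suppose that an admissible ray has no descendant which reaches $\overline\omega$ with fewer than $m$ refractions. Then, for any $T$, exact controllability with loss $N$ requires $N\ge m$.*

*Proof.* We use Gaussian beams [18]. Start with a beam along the ray, of wavelength $\varepsilon$ and $L^2$ norm $1$, supported in $\Omega\setminus\Gamma$ at $t=0$.

When a beam of size $O(\varepsilon^j)$ meets $\Gamma$, we add a reflected beam and a wave on the other side, both with the same phase on $\Gamma$ as the incident beam. The second wave is a refracted beam if $r>0$ on that side. If $r<0$, it is a boundary layer decaying in $y$.

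Write (3.5) as $\varepsilon\partial_yv=\varepsilon Kv$. Its leading part consists of two uncoupled Neumann conditions, and the normal derivatives of all the phases are nonzero. So the two new amplitudes are determined order by order. The reflected one is $O(\varepsilon^j)$, and the other is $O(\varepsilon^{j+1})$. At $\partial\Omega$ we use the usual Dirichlet reflection.

We construct the beams to high order and stop after $k$ refractions. The resulting finite sum satisfies the equation and the boundary conditions up to $O(\varepsilon^{k-C_0})$ in any fixed $C^l$ norm, with $C_0$ independent of $k$. For large $k$, the energy estimate shows that it differs by $O(\varepsilon^m)$ from the free solution $z$ with the same initial data. Hence $\|z\|_{L^2(\omega\times(0,T))}\le C\varepsilon^m$.

On the other hand, $\|z^0\|_{\mathcal H^0}=1$ and $\|z^0\|_{\mathcal H^1}\le C/\varepsilon$. By interpolation, $\|z^0\|_{\mathcal H^{-N}}\ge\varepsilon^N/C$. So (3.1) forces $N\ge m$. ∎

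The *depth* of $\Omega_j$ is the least number of times that a path in $\Omega$ from $\omega$ to $\Omega_j$ must cross $\Gamma$.

**Theorem 5.2.**

1. *If some component has depth $d$, then for any $T$ exact controllability with loss $N$ requires $N\ge d$.*
2. *Let $\Omega$ be a ball, $A=I$, and $\omega$ a thin neighbourhood of $\partial\Omega$. For each $m$ there is a single smooth inclusion, diffeomorphic to a ball, for which the loss is at least $m$ for all $h$ and $T$.*

*Proof.* 1. In each component, the rays which reach the boundary tangentially form a null set. The billiard map and refraction preserve the symplectic measure in the tangential variables, and the sets $\{r_i=0\}$ are null for this measure. By Poincaré recurrence, almost no billiard trajectory has infinitely many reflections in finite time. There are only countably many finite sequences of reflections and refractions, so almost every ray is admissible. We apply Lemma 5.1 to a ray starting at depth $d$.

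2. Take a smooth simple planar arc in $\Omega\setminus\overline\omega$ which crosses a fixed diameter $m$ times on each side of the centre. We require it to be straight and perpendicular to the diameter near each crossing, and not to meet the diameter elsewhere. Let the inclusion be a thin tube around this arc, with rounded ends.

Consider the ray leaving the centre along the diameter. All its descendants stay on the diameter and meet $\Gamma\cup\partial\Omega$ at normal incidence. None reaches $\overline\omega$ with fewer than $m$ refractions, so Lemma 5.1 applies. ∎

For convex layers the lower bound given by the depth is attained.

**Theorem 5.3.** *Let $A_0=I$. Let $\Omega\Supset D_1\Supset\dots\Supset D_d$, where the $D_j$ are smooth convex domains with positive principal curvatures, and let $\Gamma=\bigcup_j\partial D_j$. Number the layers $\Omega_0,\dots,\Omega_d$ from the outside. Let $\omega$ be a neighbourhood of $\partial\Omega$ in $\Omega$ with $\overline\omega\cap\overline D_1=\emptyset$.*

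1. *If $c_0\le c_1\le\dots\le c_d$, then for $T$ large enough system (2.1) is exactly controllable with loss $N$ if and only if $N\ge d$.*
2. *Otherwise it is not exactly controllable with any finite loss, at any time.*

*Proof.* 1. Necessity follows from Theorem 5.2. For sufficiency we prove (3.2) with $N=d$.

Let $J$ be a time interval, to be chosen. Let $I$ be $J$ enlarged at each end by $(d+1)(1+\operatorname{diam}\Omega/c_0)$. If (3.2) fails on $I$, there is a sequence (3.4) with
$$\sigma=\|u\|_{L^2(\omega\times I)}=o(\varepsilon^d).$$
We show by induction on $j$ that $u=\mathcal O(\sigma\varepsilon^{-j})$ microlocally in the open layer $\Omega_j$ and, for $j\geq1$, that the same bound holds for both traces on $\partial D_j$. Each step shortens the time interval by at most $1+\operatorname{diam}\Omega/c_0$ at each end.

A ray through a point of $\Omega_0$ avoids $\overline D_1$ in at least one direction, and in that direction it enters $\omega$. So (F1) gives the claim for $j=0$.

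Assume the claim for some $j<d$. Let $\rho$ lie above $\partial D_{j+1}$, with $+$ denoting the outer side.

* If $r_+<0$, both sides are passive, and the traces are negligible by (b).
* If $r_+>0$, the Cauchy data of side $+$ are $\mathcal O(\sigma\varepsilon^{-j})$ by (F2), and we use (a).
* If $r_+=0$, then $\partial_yr_+>0$ because the curvatures are positive. We use Lemma 3.4, in type II if $c_{j+1}=c_j$, and in type III together with (c) if $c_{j+1}>c_j$.

In every case both traces are $\mathcal O(\sigma\varepsilon^{-j-1})$ at $\rho$. By (3.5), so are the normal derivatives. A ray through a point of $\Omega_{j+1}$ reaches $\partial D_{j+1}$ transversally, without meeting another interface, in at least one direction. Now (F2) and (F1) complete the induction.

Large tangential frequencies are negligible. So $u_\pm$ and $\varepsilon\nabla_{t,x}u_\pm$ are $\mathcal O(\sigma\varepsilon^{-d})=o(1)$ in $L^2(\Gamma\times J)$. Let $\omega'$ be a smaller neighbourhood of $\partial\Omega$. By the localization of the time frequency and Caccioppoli's inequality, $u$ and $\varepsilon\nabla_{t,x}u$ are also $o(1)$ in $L^2(\omega'\times J)$.

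We finish with the classical multiplier, as in [13, 15]. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ outside $\omega'$. Multiply the equation by $\varepsilon^2\chi\,\big(2x\cdot\nabla\bar u+(n-1)\bar u\big)$ and integrate over each $\Omega_j\times J$. The terms on $\Gamma$ and in $\omega'$ are $o(1)$. The terms at the ends of $J$ are bounded by a constant $C_1$ independent of $J$. Therefore
$$\frac{|J|}4\le\varepsilon^2\int_J\!\int_{\Omega\setminus\Gamma}\big(|u'|^2+c^2|\nabla u|^2\big)\,dx\,dt\le C_1+o(1).$$
This is impossible if $|J|>4C_1$. Lemma 3.1 and HUM give the result.

2. Suppose that $c_j<c_{j-1}$. Consider a billiard trajectory in $D_j$ which makes a small angle $\vartheta$ with the boundary. Its next chord has length comparable to $\vartheta$, and its next angle is $\vartheta+O(\vartheta^2)$. On a bounded time interval, the angles therefore stay comparable to the first one if that is small enough.

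Given $T$, we thus find a ray which, up to time $T+1$, stays in $\overline\Omega_j$ and meets only $\partial D_j$, finitely many times, always with $\cos\vartheta>c_j/c_{j-1}$. The last inequality means that $r<0$ on the outer side, so no refraction occurs. The proof of Lemma 5.1 only involves this time interval, and it applies with every $m$. ∎
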